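\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{prb}[theorem]{Problem}
\newtheorem{rmk}[theorem]{Remark}

\newcommand{\RR}{{\mathbb{R}}}
\newcommand{\ii}{{\mathrm{i}}}

\begin{document}

\title[Moments of the Distance between two Samples]{Certifying the Shape of a Planar Mixture of $k$ Gaussians can Take Exactly $k^2-k+1$ Moments of the Squared Distance between two Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\rho$ be a mixture of $k\ge3$ Gaussians on $\RR^d$, $d\geq 2$, with a known common covariance $\sigma^2I$, and let $\Delta$ be the squared distance between two independent samples. Boutin, King and Walther recover a generic $\rho$, up to a rigid motion, from about $k^2$ moments of $\Delta$, although $\rho$ has only $O(dk)$ parameters. We show that this quadratic count is sharp, already in the plane. The first $k^2-k+1$ moments determine the law of $\Delta$ among mixtures with any number of components, and on a non-empty open set of $k$-component mixtures the first $k^2-k$ do not. For generic members of this set, and $k\ge d+2$, exactly $k^2-k+1$ moments are needed to single out the shape. If the competing mixtures also have at most $k$ components, the worst-case number of moments that determines the law of $\Delta$ is still $k^2-O(k^{1.525})$. For both problems we also find the order of the number of sampled distances needed as $\sigma\to\infty$, with $k$ fixed, bounded means and a fixed small accuracy.
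\end{abstract}
\maketitle

\section{Introduction}

Boutin and Kemper \cite{BK} proved that $k\ge d+2$ generic points of $\RR^d$ can be recovered, up to a rigid motion, from their unlabeled pairwise distances. Boutin, King and Walther \cite{BKW} carried this over to noisy points. They model the points as the means of a Gaussian mixture, and observe only the squared distance $\Delta$ between two independent samples. The moments of $\Delta$ give weighted power sums of the $\binom k2$ squared distances between the means. Prony's method extracts the distances from $k^2-k$ of these sums, and the theorem of Boutin and Kemper does the rest. For other reconstruction problems involving distance distributions, see \cite{HD,MN}.

This procedure looks wasteful. It treats the distances as unrelated unknowns, whereas the shape of a planar mixture has only $3k-4$ parameters. Moreover, if the samples themselves are observed, moments of order at most $2k$ single out the mixture, because $\prod_i\|x-\mu_i\|^2$ is non-negative and vanishes only at the means $\mu_i$. One might therefore expect $O(k)$ moments of $\Delta$ to suffice. The difference matters, since under heavy noise each further moment multiplies the required number of observations by $\sigma^4$. A similar quadratic count occurs in sparse phase retrieval, where Chen, Eldar and Goldsmith \cite{CEG} ask whether efficient recovery is possible from fewer measurements. For the moments of $\Delta$ in a fixed dimension, we know of no earlier lower bound beyond a count of parameters.

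This paper shows that, for $d\ge 2$, the geometry saves essentially nothing in the worst case. Suppose first that the number of components is not known, so that a mixture has to be told apart from all others. For $k$ components, the classical theory of moments gives the upper bound $k^2-k+1$. We prove that it is attained on a non-empty open set, for every $k\ge3$ (Theorem \ref{thm-all}). When $k-1$ is a prime power, it is attained near an explicit equally weighted mixture (Theorem \ref{thm-singer}). Being open, these sets contain mixtures that satisfy all the hypotheses of \cite{BKW} whenever $k\ge d+2$. On the line we obtain about half of the upper bound (Theorem \ref{thm-line}).

Suppose next that all mixtures have at most $k$ components. We exhibit two planar mixtures with different distance distributions which share $k^2-O(k^{1.525})$ moments (Theorem \ref{thm-known}). Thus Prony's count is asymptotically optimal, leading constant included. Finally, we convert these results into bounds on the number of observations (Theorems \ref{thm-samples} and \ref{thm-low}).

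Several tools are borrowed. Singer's difference sets \cite{Singer} were placed on the unit circle by Fabrykowski \cite{Fab}, and were used by Andersson \cite{And} to solve an extremal problem of Tur\'an's power sum theory. The passage between matching moments and sample sizes is a standard one; see \cite{WY} for Gaussian mixtures and \cite{PWBRS} for observations modulo a group. The new ingredients are the mixtures with matching moments, and the arguments that make the matching persist on open sets.

\section{Problem Statement}

A \emph{mixing measure} is a compactly supported probability measure $\nu$ on $\RR^d$. Given a known $\sigma>0$, it defines the mixture $\rho_\nu=\nu*N(0,\sigma^2I)$. The mixture has $k$ components when $\nu=\sum_{i=1}^k\pi_i\delta_{\mu_i}$ with distinct means $\mu_i$ and positive weights $\pi_i$. Open sets of such measures are understood in terms of these parameters. Throughout,
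\[K=\binom k2 .\]

Let $r_\nu$ be the density of $\Delta=\|x_1-x_2\|^2$, where $x_1,x_2$ are independent samples of $\rho_\nu$. Let $\lambda_\nu$ be the law of $S=\|y_1-y_2\|^2$, where $y_1,y_2$ are independent samples of $\nu$, and put
\[p_j(\nu)=\int s^j\,d\lambda_\nu(s).\]
For $k$ components and $j\ge1$, this is the power sum $2\sum_{a<b}\pi_a\pi_b\|\mu_a-\mu_b\|^{2j}$ of \cite{BKW}.

We may write $x_1-x_2=y_1-y_2+\sqrt2\,\sigma Z$, with $Z$ standard normal. By rotation invariance, the law of $\Delta$ given $y_1,y_2$ depends only on $S$, and its $j$-th moment is a monic polynomial of degree $j$ in $S$. Inverting this triangular system gives polynomials $H_j$ of degree $j$, depending only on $d$, such that
\begin{equation}\label{eq-H}
p_j(\nu)=\sigma^{2j}E\left(H_j(\Delta/\sigma^2)\right).
\end{equation}
So the first $m$ moments of $\Delta$ carry the same information as $p_1,\dots,p_m$, and $r_\nu$ carries the same information as $\lambda_\nu$. We say that $\nu$ and $\nu'$ \emph{share $m$ moments} if $p_j(\nu)=p_j(\nu')$ for $1\le j\le m$.

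\begin{prb}
How large are the following numbers?
\begin{enumerate}[(a)]
\item The least $m=m(\nu)$ such that every mixing measure $\nu'$ sharing $m$ moments with $\nu$ has $\lambda_{\nu'}=\lambda_\nu$.
\item The least $m=M_d(k)$ such that any two mixing measures on $\RR^d$ with at most $k$ atoms that share $m$ moments have the same $\lambda$.
\item The number $M_d^{=}(k)$ defined as in (b), for measures with $k$ atoms of equal weight.
\end{enumerate}
\end{prb}

These questions concern the recovery of $\lambda_\nu$, which is always determined by $r_\nu$. The lower bounds below are therefore not caused by non-congruent configurations with the same distances. The upper bounds are classical; compare \cite{KS} and \cite[Lemma 4.2]{BKW}.

\begin{lemma}\label{lem-upper}
If $\nu$ has $k$ atoms, then $m(\nu)\le 2K+1=k^2-k+1$. Also $M_d(k)\le 2K$ and $M_d^=(k)\le K$.
\end{lemma}
\begin{proof}
By the Vandermonde determinant, a signed measure of total mass zero, with at most $n$ atoms outside $0$ and no other mass outside $0$, vanishes if its moments of orders $1,\dots,n$ do. This gives $M_d(k)\le2K$. Newton's identities give $M_d^=(k)\le K$.

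Let $s_1,\dots,s_L$, with $L\le K$, be the non-zero atoms of $\lambda_\nu$. The polynomial $s\prod_e(s-s_e)^2$ is non-negative on $[0,\infty)$ and has integral zero against $\lambda_\nu$. If $\nu'$ shares $2K+1$ moments with $\nu$, the same holds for $\lambda_{\nu'}$. Then $\lambda_{\nu'}$ is carried by $\{0,s_1,\dots,s_L\}$, and the first observation applies.
\end{proof}

\section{The Case of Equally Weighted Gaussians}

Let $q$ be a prime power and $N=q^2+q+1$. By Singer's theorem \cite{Singer}, there is a set $D$ of $q+1$ residues modulo $N$ such that each non-zero residue is a difference of two elements of $D$ in exactly one way. Identify $\mathbb C$ with a plane in $\RR^d$, and let $\alpha_q$ be the uniform measure on the points $e^{2\pi\ii a/N}$, $a\in D$.

For any $n$, let $U_n$ be the law of $|1-\zeta|^2$, where $\zeta$ is uniform on all the $n$-th roots of unity. The ordered pairs in $D$ produce the difference $0$ exactly $q+1$ times and every other difference once. Hence
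\begin{equation}\label{eq-singer}
\lambda_{\alpha_q}=(1-\theta_q^2)\,\delta_0+\theta_q^2\,U_N,\qquad\text{where }\ \theta_q=\frac{\sqrt N}{q+1}<1 .
\end{equation}
Since $|1-\zeta|^{2j}=\sum_{|l|\le j}(-1)^l\binom{2j}{j+l}\zeta^l$, we have
\begin{equation}\label{eq-U}
\int s^j\,dU_n=\binom{2j}{j}\quad\text{for }j<n,\qquad \int s^n\,dU_n=\binom{2n}{n}+2(-1)^n .
\end{equation}

\begin{theorem}\label{thm-singer}
Let $d\ge2$ and $k=q+1$, where $q$ is a prime power. Then every mixing measure $\nu$ on $\RR^d$ with $k$ atoms that is close enough to $\alpha_q$ has $m(\nu)=k^2-k+1$.
\end{theorem}
\begin{proof}
Note that $N=2K+1$. Let $\Gamma$ be the set of $2N$-th roots of unity, let $u$ be the uniform measure on $\Gamma$, and put
\[\beta=c\,\delta_1+(1-c)\,u,\qquad c=\sqrt{1-\theta_q^2}\in(0,1).\]
If at least one of two independent points is drawn from $u$ and both lie in $\Gamma$, their squared distance has law $U_{2N}$. Thus $\lambda_\beta=(1-\theta_q^2)\delta_0+\theta_q^2U_{2N}$. By \eqref{eq-singer} and \eqref{eq-U}, $\beta$ shares $2K$ moments with $\alpha_q$.

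Consider the map $(p_1,\dots,p_{2K})$ on the open simplex of probability measures with support $\Gamma$. We claim that its differential at $\beta$ is onto. Otherwise there is a non-zero polynomial $P$, with $P(0)=0$ and degree at most $2K$, such that $\iint P(|x-y|^2)\,d\beta(x)d\beta(y)$ is stationary under all changes of the weights with sum zero. This means that
\[\int P(|\zeta-y|^2)\,d\beta(y)=c\,P(|\zeta-1|^2)+(1-c)\int P\,dU_{2N}\]
does not depend on $\zeta\in\Gamma$. But $|\zeta-1|^2$ takes $N+1>2K$ values. So $P$ is constant, hence zero, a contradiction.

The image of the simplex therefore contains a neighborhood of $(p_j(\alpha_q))_{j\le 2K}$. Every $\nu$ close to $\alpha_q$ thus shares $2K$ moments with some $\nu'$ whose support is $\Gamma$. Now $\lambda_{\nu'}$ has $N$ non-zero atoms, while $\lambda_\nu$ has at most $K$. Hence $m(\nu)>2K$, and Lemma \ref{lem-upper} gives equality.
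\end{proof}

If the competitor must also have $k$ equal weights, the upper bound drops to $K$. We can approach it in a large dimension that does not depend on $k$.

\begin{theorem}\label{thm-turan}
Let $k\ge\ell\ge2$ and $d\ge\ell(\ell-1)$. Then $(1-1/\ell)K\le M_d^=(k)\le K$.
\end{theorem}
\begin{proof}
Write $k=n_1+\dots+n_\ell$ with parts as equal as possible. Then $n:=\sum_{a<b}n_an_b\ge(1-1/\ell)K$. Cut $\{0,\dots,n-1\}$ into intervals of lengths $n_an_b$, starting at points $o_{ab}$, and let $\omega=e^{2\pi\ii/n}$.

We work in $\mathbb C^{\binom\ell2}$, with coordinates indexed by the pairs $a<b$. Fix $\varphi\in(0,\pi/n)$. For $0\le s<n_a$, let the point $\mu_{a,s}$ have the coordinate $e^{\ii\varphi}\omega^{o_{ab}+s}$ at each $(a,b)$ with $b>a$, the coordinate $\omega^{-n_hs}$ at each $(h,a)$ with $h<a$, and zeros elsewhere. Points with the same index $a$ are distinct, and their distances do not depend on $\varphi$. For $a<b$,
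\[\|\mu_{a,s}-\mu_{b,t}\|^2=2(\ell-1)-2\cos\left(\varphi+\frac{2\pi(o_{ab}+s+n_at)}{n}\right)>0 .\]
The integers $o_{ab}+s+n_at$ run through $0,\dots,n-1$ once each. So the $j$-th power sum of these squared distances is independent of $\varphi$ for $j<n$. For $j=n$ it is a constant plus $2n(-1)^n\cos n\varphi$. Two values of $\varphi$ now show that $M_d^=(k)\ge n$.
\end{proof}

\begin{rmk}
The proof of \cite[Theorem 3.1]{BKW} speaks of the first $k$ power sums. One should read $K$ there, which leaves that theorem intact. By Theorem \ref{thm-turan}, no linear number of power sums recovers the distances of every planar configuration.
\end{rmk}

\section{The Case of Arbitrary Weights}

With unequal weights, no arithmetic condition on $k$ is needed.

\begin{theorem}\label{thm-all}
Let $d\ge2$ and $k\ge3$. There is a non-empty open set of mixing measures $\nu$ on $\RR^d$ with $k$ atoms on which
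\[m(\nu)=k^2-k+1 .\]
More precisely, each $\nu$ in this set shares $k^2-k$ moments with a measure $\nu'$ that has $K+1$ collinear atoms and satisfies $\lambda_{\nu'}\ne\lambda_\nu$.
\end{theorem}

The idea is to surround one heavy atom with light atoms at nearly equal distances from it. Rotating the light atoms onto one ray preserves their distances to the heavy atom, and makes their mutual distances almost vanish. The lost distances are then supplied by new atoms that are lighter still.

\begin{proof}
Put $n=k-1$ and $L=\binom n2$, so that $n+L=K$. Choose unit vectors $v_1,\dots,v_n$ in a plane whose mutual distances $c_1,\dots,c_L$ are distinct, non-zero and different from $1$. Let $R_i=1+i\varepsilon$ and $x_i=R_iv_i$. We shall apply Lemma \ref{lem-light} below with all $w_i=1$.

For $\varepsilon>0$, the polynomials in that lemma are spanned by
\[P_j(t)=t^{2j}\prod_{i=1}^n(t^2-R_i^2)^2,\qquad j=1,\dots,2L .\]
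Its hypothesis \eqref{eq-hyp} thus consists of the $2L$ equations
\begin{equation}\label{eq-G}
\sum_{e=1}^L\gamma_eP_j(t_e)=\sum_{a<b}\Big(P_j(\|x_a-x_b\|)-P_j(R_a-R_b)\Big)
\end{equation}
in the $2L$ unknowns $\gamma_e,t_e$. These equations are polynomial in the unknowns and in $\varepsilon$. At $\varepsilon=0$ they have the solution $\gamma_e=1$, $t_e=c_e$, because $P_j(0)=0$.

The Jacobian with respect to the unknowns is invertible at this solution. Indeed, a linear relation among its rows gives a polynomial $t^2(t^2-1)^{2n}Q(t^2)$, with $\deg Q<2L$, that has a double zero at every $c_e$. Then $Q$ has $L$ double zeros, so $Q=0$.

By the implicit function theorem, \eqref{eq-G} has a solution with $\gamma_e$ near $1$ and $t_e$ near $c_e$ for every small $\varepsilon$. Fix $\varepsilon>0$ so small that the $\gamma_e$ are positive and the $K$ numbers $R_i,t_e$ are distinct and larger than $\varepsilon$.

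Lemma \ref{lem-light} now gives an open set of measures $\nu$, each sharing $2K$ moments with a measure $\nu'$ on a line, whose atoms are $0$ and points as close as we wish to the $R_i$ and $t_e$. This $\nu'$ has $K$ distinct distances from $0$. It has one more distance, near $R_2-R_1=\varepsilon$. Since $\lambda_\nu$ has at most $K$ non-zero atoms, $\lambda_{\nu'}\neq\lambda_\nu$. Lemma \ref{lem-upper} completes the proof.
\end{proof}

\begin{lemma}\label{lem-light}
Let $x_1,\dots,x_n\in\RR^d$ have norms $R_1,\dots,R_n$. Let $w_i,\gamma_e,t_e$ be positive, for $i\le n$ and $e\le L$, and assume that the $n+L$ numbers $R_i,t_e$ are distinct and positive. Put $m=2(n+L)$. Suppose that
\begin{equation}\label{eq-hyp}
\sum_{e=1}^L\gamma_eP(t_e)=\sum_{a<b}w_aw_b\Big(P(\|x_a-x_b\|)-P(R_a-R_b)\Big)
\end{equation}
for every even polynomial $P$ of degree at most $2m$ with $P(0)=0$ and $P(R_i)=P'(R_i)=0$ for all $i$. Let $w=\sum_i w_i$ and
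\[\nu_\eta=(1-\eta w)\,\delta_0+\eta\sum_i w_i\delta_{x_i}.\]
Then for every $\kappa>0$ and all small enough $\eta>0$, each $\nu$ with $n+1$ atoms close enough to $\nu_\eta$ shares $m$ moments with a mixing measure on a line that has $n+L+1$ atoms: one at $0$, and one within $\kappa$ of each $R_i$ and each $t_e$.
\end{lemma}
\begin{proof}
Write $p=(p_1,\dots,p_m)$ and $u(t)=(t^2,t^4,\dots,t^{2m})$. For $z=(f_i,h_i,g_e,\tau_e)\in\RR^m$, consider the measure
\[\nu'_{\eta,z}=\pi_0\,\delta_0+\eta\sum_i(w_i+\eta f_i)\,\delta_{R_i+\eta h_i}+\eta^2\sum_e g_e\,\delta_{\tau_e}\]
on the line, where $\pi_0=1-\eta w+O(\eta^2)$ makes the total mass one. Summing over pairs of atoms gives
\begin{align*}
\tfrac12p(\nu_\eta)&=\eta(1-\eta w)\sum_iw_iu(R_i)+\eta^2\sum_{a<b}w_aw_b\,u(\|x_a-x_b\|),\\
\tfrac12p(\nu'_{\eta,z})&=\eta(1-\eta w)\sum_iw_iu(R_i)+\eta^2\sum_{a<b}w_aw_b\,u(R_a-R_b)\\
&\qquad+\eta^2\sum_i\big(f_iu(R_i)+w_ih_iu'(R_i)\big)+\eta^2\sum_eg_eu(\tau_e)+O(\eta^3).
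\end{align*}
Therefore $F(\eta,z)=\big(p(\nu'_{\eta,z})-p(\nu_\eta)\big)/(2\eta^2)$ is a polynomial map, and
\[F(0,z)=\sum_i\big(f_iu(R_i)+w_ih_iu'(R_i)\big)+\Big[\sum_eg_eu(\tau_e)-\sum_{a<b}w_aw_b\big(u(\|x_a-x_b\|)-u(R_a-R_b)\big)\Big].\]
Take $g_e=\gamma_e$ and $\tau_e=t_e$. By \eqref{eq-hyp}, every linear functional that kills all $u(R_i)$ and $u'(R_i)$ kills the bracket. So the bracket lies in the span of these vectors, and a suitable choice of the $f_i,h_i$ gives a point $z_0$ with $F(0,z_0)=0$.

The columns of $\partial F/\partial z$ at $(0,z_0)$ are $u(R_i)$, $w_iu'(R_i)$, $u(t_e)$ and $\gamma_eu'(t_e)$. They form a basis of $\RR^m$, because a polynomial in $t^2$ of degree at most $m$, with a zero at $0$ and $m/2$ positive double zeros, vanishes. The implicit function theorem gives $z(\eta)\to z_0$ with $F(\eta,z(\eta))=0$.

For small $\eta>0$, the measure $\nu'_{\eta,z(\eta)}$ has positive weights and atoms in the required positions. The Jacobian of $z\mapsto p(\nu'_{\eta,z})$ is still invertible at $z(\eta)$. This map therefore takes any neighborhood of $z(\eta)$ onto a neighborhood of $p(\nu_\eta)$, which proves the lemma.
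\end{proof}

On the line we can only reflect the light atoms. This still yields a quadratic bound.

\begin{theorem}\label{thm-line}
Let $d=1$ and $k\ge4$. There is a non-empty open set of mixing measures with $k$ atoms on which $m(\nu)\ge2\lfloor(k+1)^2/4\rfloor-1$.
\end{theorem}
\begin{proof}
Let $a=\lceil(k-1)/2\rceil\ge2$ and $b=\lfloor(k-1)/2\rfloor$. Choose a set $A\subset(\frac34,\frac54)$ of $a$ points, symmetric about $1$. Take as the $x_i$ the points $-s$ for $s\in A$, with weight $1$, and the points $2j$ for $1\le j\le b$, with weight $b+1-j$.

Pairs on the same side of $0$ contribute nothing to the right side of \eqref{eq-hyp}. Since $2-A=A$, the other pairs contribute
\[\sum_{j=1}^b(b+1-j)\sum_{s\in A}\big(P(2j+s)-P(2j-s)\big)=\sum_{j=1}^b\sum_{s\in A}P(2j+s)-b\sum_{s\in A}P(s).\]
The last sum is zero, as the elements of $A$ are among the $R_i$. So Lemma \ref{lem-light} applies with the $L=ab$ points $t_e=2j+s$, with $\gamma_e=1$, and with
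\[m=2(ab+a+b)=2\lfloor(k+1)^2/4\rfloor-2.\]
For distinct $s,s'\in A$, the resulting measure $\nu'$ has a distance close to $2+s'-s$. This number lies in $(\frac32,\frac52)\setminus\{2\}$, which contains no distance of $\nu_\eta$. Hence $\lambda_{\nu'}\ne\lambda_\nu$ if $\kappa$ is small and $\nu$ is close to $\nu_\eta$.
\end{proof}

We now pass from distances to shapes. For $k\ge d+2$, the theorem of Boutin and Kemper \cite{BK} gives a non-zero polynomial in the coordinates of $k$ points of $\RR^d$ with the following property: where it does not vanish, the multiset of distances determines the configuration up to relabeling and a rigid motion. Call the means \emph{generic} if this polynomial does not vanish and their coordinates are algebraically independent over $\mathbb Q$. Almost all means are generic. The next proof uses algebraic independence in a way familiar from unlabeled distance geometry; compare \cite{GGTZ}.

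\begin{theorem}\label{thm-shape}
Let $d\ge2$ and $k\ge d+2$, and let $\nu$ have $k$ atoms with generic means. Then every mixing measure $\nu'$ with $\lambda_{\nu'}=\lambda_\nu$ is the image of $\nu$ under a rigid motion. In particular, if $\nu$ lies in one of the open sets of Theorems \ref{thm-singer} and \ref{thm-all}, then the first $k^2-k+1$ moments of $\Delta$ determine its shape among all mixing measures, and the first $k^2-k$ do not.
\end{theorem}
\begin{proof}
Any collection of fewer than $\binom{d+2}2$ squared distances of $\nu$ is algebraically independent over $\mathbb Q$. Otherwise their gradients with respect to the means would satisfy a linear relation. At each vertex $i$ of the graph supporting this relation, the vectors $\mu_i-\mu_j$ along the edges would be dependent. All degrees would then be at least $d+1$, giving at least $\binom{d+2}2$ edges.

The squared distance between two points of the support of $\nu'$ lies in the finite support of $\lambda_\nu$. So the compact support of $\nu'$ is finite. It has at least $k$ points, since it realizes $K$ distinct distances.

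Suppose that two different pairs of these points have the same distance. As $d+2\ge4$, both pairs lie in a set of $d+2$ of the points. The Cayley--Menger determinant of this set vanishes. It is an integer polynomial in fewer than $\binom{d+2}2$ squared distances of $\nu$, so it vanishes identically in those variables. Setting them all equal to $1$ shows that the regular $(d+1)$-simplex has volume zero, which is false.

Hence the distances of $\nu'$ are distinct, and $\nu'$ has exactly $k$ atoms. By \cite{BK}, we may assume that they are the $\mu_i$. Comparing the masses of $\lambda_\nu$ and $\lambda_{\nu'}$ gives $\pi_i\pi_j=\pi_i'\pi_j'$ for $i\ne j$. Since $k\ge3$ and the weights are positive, $\pi_i=\pi_i'$ for all $i$.
\end{proof}

\section{The Case of a Known Number of Components}

The competitors in Theorems \ref{thm-singer} and \ref{thm-all} have about $k^2$ components. Nevertheless, allowing only $k$ components does not change the leading term in the worst case.

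\begin{theorem}\label{thm-known}
Let $d\ge2$, and let $q<q'\le k-2$ be prime powers. Then
\[q^2+q+1\le M_d(k)\le k^2-k .\]
Consequently $M_d(k)=k^2-O(k^{1.525})$, uniformly in $d\ge2$.
\end{theorem}
\begin{proof}
Let $N=q^2+q+1$ and $N'=q'^2+q'+1$. By \eqref{eq-singer} and \eqref{eq-U}, the first $N-1$ power sums of $\alpha_q$ and $\alpha_{q'}$ are proportional. We remove the factor of proportionality by adding an atom at the center of the circle and exchanging the weights. Put
\begin{equation}\label{eq-pair}
\nu=w\,\alpha_q+(1-w)\,\delta_0,\qquad \nu'=(1-w)\,\alpha_{q'}+w\,\delta_0,\qquad w=\frac{\theta_{q'}}{\theta_q+\theta_{q'}} .
\end{equation}
These measures have $q+2$ and $q'+2\le k$ atoms, and $h:=w\theta_q=(1-w)\theta_{q'}$ is at most $\frac12$.

For both measures, the pairs made of the center and a point of the circle contribute $2w(1-w)\delta_1$ to $\lambda$. By \eqref{eq-singer}, the remaining pairs contribute $h^2U_N$ and $h^2U_{N'}$, respectively, plus a multiple of $\delta_0$. The two multiples agree, because the total masses do. Thus
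\begin{equation}\label{eq-diff}
\lambda_\nu-\lambda_{\nu'}=h^2\,(U_N-U_{N'}).
\end{equation}
By \eqref{eq-U}, the measures $\nu$ and $\nu'$ share $N-1$ moments but not $N$. So $M_d(k)\ge N$, and the upper bound is Lemma \ref{lem-upper}.

Baker, Harman and Pintz \cite{BHP} proved that $[x-x^{0.525},x]$ contains a prime for all large $x$. Applying this twice gives primes $q<q'\le k-2$ with $q=k-O(k^{0.525})$.
\end{proof}

For example, $q=31$ and $q'=32$ give $993\le M_2(34)\le1122$, while the shape of a planar mixture of $34$ Gaussians has $98$ parameters.

\begin{rmk}
The measures \eqref{eq-pair} have repeated distances, and Theorem \ref{thm-known} makes no claim about generic mixtures. We do not know the exact value of $M_d(k)$ for fixed $d$ and large $k$. Nor do we know whether the bound $k^2-k+1$ of Lemma \ref{lem-upper} is attained on the line for large $k$.
\end{rmk}

\section{The Case of Finitely Many Observations}

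We now observe $n$ independent copies of $\Delta$, each computed from a fresh pair of samples. Let $W$ be the $1$-Wasserstein distance, and let $\mathcal P_B$ be the set of mixing measures carried by the closed ball of radius $B$ about $0$. The next theorem applies to arbitrary procedures, whether or not they use moments.

\begin{theorem}\label{thm-samples}
Fix $d\ge2$ and $k\ge3$. The constants below may depend on everything except $\sigma\ge1$.
\begin{enumerate}[(a)]
\item Let $\nu$ have $k$ atoms and $m(\nu)=k^2-k+1$. Fix $B$ large enough and then $\epsilon>0$ small enough. The least $n$ for which some test distinguishes $\nu$ from all $\nu'\in\mathcal P_B$ with $W(\lambda_\nu,\lambda_{\nu'})\ge\epsilon$, with both error probabilities at most $\frac13$, is
\[\Theta\big(\sigma^{4(k^2-k+1)}\big).\]
If $k\ge d+2$ and the means are generic, the same holds for the alternatives $\nu'\in\mathcal P_B$ at $W$-distance at least $\epsilon$ from every rigid copy of $\nu$.
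\item Fix $\epsilon>0$ small enough. The least $n$ for which some estimator recovers $\lambda_\nu$ with $W$-error less than $\epsilon$, with probability at least $\frac23$, for every $\nu\in\mathcal P_1$ with at most $k$ atoms, is $\Theta(\sigma^{4M_d(k)})$. The exponent is $4k^2-O(k^{1.525})$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $m=k^2-k+1$ in (a), and $m=M_d(k)$ in (b).

We begin with the upper bounds. By \eqref{eq-H}, an empirical mean gives an unbiased estimate $\hat p_j$ of $p_j$. The moments of $\Delta/\sigma^2$ are bounded uniformly over $\mathcal P_B$ and $\sigma\ge1$, so the variance of $\hat p_j$ is $O(\sigma^{4j}/n)$. For any fixed $\delta>0$, therefore, $O(\sigma^{4m})$ observations give $\max_{j\le m}|\hat p_j-p_j|<\delta/2$ with probability at least $\frac23$.

In (a), the set of alternatives is weakly compact, and none of them shares $m$ moments with $\nu$. For the second set of alternatives this uses Theorem \ref{thm-shape}. Hence $\max_{j\le m}|p_j(\nu')-p_j(\nu)|$ is bounded below on that set by some $\delta>0$. We accept $\nu$ when $\max_{j\le m}|\hat p_j-p_j(\nu)|<\delta/2$.

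In (b), compactness similarly gives a $\delta>0$ such that two admissible measures whose first $m$ power sums differ by less than $\delta$ have $W(\lambda_\nu,\lambda_{\nu'})<\epsilon$. We output the $\lambda$ of an admissible measure whose power sums are closest to $(\hat p_j)_{j\le m}$ in the maximum norm.

For the lower bounds, the minimality of $m$ provides measures $\nu,\nu'$ that share $m-1$ moments and have $\lambda_\nu\ne\lambda_{\nu'}$. In particular, they are not congruent. In (a), take $B$ so large that both lie in $\mathcal P_B$. In (b), rescale them into $\mathcal P_1$ and put $B=1$. If $\epsilon$ is small, a successful procedure distinguishes $\nu$ from $\nu'$ with both error probabilities at most $\frac13$.

Let $V$ be the rotation invariant random vector with $2\sigma^2\|V\|^2$ distributed as $\lambda_\nu$, and let $\Lambda$ be its law. Define $\Lambda'$ likewise. Then $\Delta$ has the law of $2\sigma^2\|V+Z\|^2$, and $\|V\|^2\le b:=2B^2/\sigma^2$. The laws $\Lambda$ and $\Lambda'$ have the same moments of all orders less than $2m$.

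Relative to the standard Gaussian measure $G$, the vector $V+Z$ has density $f(x)=E\big(e^{\langle x,V\rangle-\|V\|^2/2}\big)$. This is at least $e^{-b/2}$ by Jensen's inequality, and the same holds for the density $f'$ obtained from $\Lambda'$. Moreover,
\[\int(f-f')^2\,dG=\iint e^{\langle v,v'\rangle}\,d(\Lambda-\Lambda')(v)\,d(\Lambda-\Lambda')(v')\le4\sum_{j\ge2m}\frac{b^j}{j!}\le\frac{4e^bb^{2m}}{(2m)!}.\]
Taking norms cannot increase the $\chi^2$-divergence, so $\chi^2(r_\nu\|r_{\nu'})=O(\sigma^{-4m})$. The total variation distance for $n$ observations is at most $\frac12\sqrt{(1+\chi^2)^n-1}$, and it must be at least $\frac13$. Hence $n\ge c\,\sigma^{4m}$ for some $c>0$.
\end{proof}

\begin{rmk}
For $k\ge d+2$, the lower bound in (b) remains true if the estimator only has to succeed on mixtures with exactly $k$ components and generic means. Such measures are weakly dense in the class, and for fixed $n$ and $\sigma$ the law of the observations depends continuously on $\nu$ in total variation.
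\end{rmk}

The pair \eqref{eq-pair} is hard to distinguish even when the noise is very small.

\begin{theorem}\label{thm-low}
Let $\nu,\nu'$ be as in \eqref{eq-pair}, let $N=q^2+q+1$, and assume that $\sigma^2\le1/N$. Then the total variation distance between $r_\nu$ and $r_{\nu'}$ is at most $e^{-N^2\sigma^2/2}$. A test between them with both error probabilities at most $\frac13$ thus needs at least $\frac13e^{N^2\sigma^2/2}$ observations.
\end{theorem}
\begin{proof}
Put $X=N^2\sigma^2$. By \eqref{eq-diff}, the distance is at most $h^2\le\frac14$, so we may assume that $X\ge1$. Let
\[g(x,\psi)=(4\pi\sigma^2)^{-1/2}\exp\left(-\frac{(x-2\sin\psi)^2}{4\sigma^2}\right),\qquad x\in\RR .\]
Given $S=4\sin^2\psi$, the variable $\Delta$ is the square of a sample of $g(\cdot,\psi)$ plus an independent $2\sigma^2\chi^2_{d-1}$. Also, $U_N$ is the law of $4\sin^2\psi$ for $\psi$ uniform on the $2N$ multiples of $\pi/N$ modulo $2\pi$. Let $A_N$ be the average of $g(\cdot,\psi)$ over these angles. By \eqref{eq-diff}, the distance to be bounded is at most $\frac18\|A_N-A_{N'}\|_1$.

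Write $g(x,\psi)=\sum_jg_j(x)e^{\ii j\psi}$, so that $A_N=\sum_{2N\mid j}g_j$. For real $\psi$ and $t>0$, we have $\int|g(x,\psi\pm\ii t)|\,dx\le e^{\sinh^2t/\sigma^2}$. Shifting the contour in the integral for $g_j$ gives
\[\|g_j\|_1\le e^{-|j|t+\sinh^2t/\sigma^2}.\]
Take $t=N\sigma^2\le1$, for which $\sinh^2t\le\frac32t^2$. Summing over the non-zero multiples of $2N$, we get
\[\|A_N-g_0\|_1\le\frac{2e^{-X/2}}{1-e^{-2X}}\le4e^{-X/2}.\]
The same bound holds for $A_{N'}$, since $N'>N$. This proves the first claim. The second follows because total variation is subadditive over independent observations.
\end{proof}

\begin{rmk}
Take $q=(1-o(1))k$ and $\sigma=k^{-3/2}$. Then $e^{(1/2-o(1))k}$ distances are needed to tell the two mixtures apart. Yet each residue occurs only once as a difference in a Singer set, so all but $O(k^{3/4})$ of the means lie at least $k^{1/4}$ standard deviations away from every other mean of the same mixture.
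\end{rmk}

\end{document}
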